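# THE LIMITS OF REDUNDANCY IN FRAME-BASED VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a separable convex penalty on frame coefficients plus a coercive smooth convex data term. Solutions are known to exist when the frame is a Riesz basis. We determine how far this hypothesis can be relaxed for nonnegative potentials that vanish at the origin. Solutions always exist if and only if the frame is a Riesz frame. If the potentials are required to be coercive, the condition is that it become a Riesz frame for its closed span after finitely many deletions. We then show that a Riesz frame is, up to an isomorphism, an orthogonal sum of finite frames of bounded size. This rests on a sharp inequality: every indecomposable frame of $K$ vectors with upper bound $\nu$ contains a basis with lower Riesz bound at most $\nu/K$. As a result, denoising in any such frame can, for suitable prior scales, amplify the coefficients by almost $\sqrt{K/\nu}$ and require $K/4$ forward-backward iterations to halve the error. The first bound is attained, and the second is optimal up to a constant factor.

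## 1 Introduction

Prior knowledge about the solution of an inverse problem often bears on its coefficients in a frame $(e_k)_{k\in\mathbb K}$ of a real Hilbert space $\mathcal H$, that is, a family for which there exist $\mu$ and $\nu$ in $]0,+\infty[$ such that

$$(\forall x\in\mathcal H)\quad \mu\|x\|^2\le\sum_{k\in\mathbb K}|\langle x\mid e_k\rangle|^2\le\nu\|x\|^2. \tag{1.1}$$

Chaux, Combettes, Pesquet, and Wajs [5] exploit such knowledge by minimizing $\sum_k\phi_k(\xi_k)+\Psi(\sum_k\xi_ke_k)$ over $\ell^2(\mathbb K)$. Their splitting algorithm converges weakly for every frame, provided that a minimizer exists [5, Theorem 6.4]. Existence is guaranteed if the penalty is coercive on $\ell^2(\mathbb K)$ and $\Psi$ is bounded below, which restricts the scales of the priors. If the potentials are to be chosen freely and coercivity is to come from $\Psi$, then [5, Proposition 5.1(ii)] asks for a Riesz basis and thus excludes redundancy.

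Our purpose is to find out how much redundancy can be allowed in this second situation, and at what price. For nonnegative potentials vanishing at $0$, the answer is governed by the infimum $\alpha$ of the lower Riesz bounds of the finite linearly independent subfamilies. The condition $\alpha>0$ characterizes the *Riesz frames* of Christensen [6]. We prove that it is necessary and sufficient for solutions to exist for all such potentials and all coercive $\Psi$. Our main inequality is

$$\alpha\le\frac{\nu}{K}\quad\text{whenever the frame has a block of $K$ vectors.} \tag{1.2}$$

For a tight frame, the blocks are the connected components of the graph that joins nonorthogonal vectors. Thus the Riesz basis hypothesis can be weakened only by allowing redundancy inside uncoupled finite groups of bounded size.

Let us describe the closest earlier work. The uniform boundedness of weighted least-squares solutions, which corresponds to quadratic potentials, was studied in finite dimension by Stewart [12] and O'Leary [10]. Antezana, Corach, Ruiz, and Stojanoff [1] showed that its infinite-dimensional version characterizes Riesz frames. Casazza [4] showed that a Riesz frame consists of a Riesz basis together with vectors whose expansions in it have boundedly many terms. That property still allows infinitely many vectors to be chained together, which (1.2) forbids.

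In finite dimension, a circuit or cocircuit with $c$ elements readily gives $\alpha\le\nu/c$, and a theorem of Lemos and Oxley [8] supplies one with $c\ge\sqrt{2K}$. This route yields only $\alpha\le\nu/\sqrt{2K}$. The constant in (1.2) is the one that appears in the conjecture of Goreinov, Tyrtyshnikov, and Zamarashkin [7] on the *best* basis contained in a tight frame. Our inequality concerns the *worst* basis and is, to our knowledge, new.

The problem is stated in Section 2. The finite-dimensional inequality is proved in Section 3, where its equality cases are also examined. The structure of Riesz frames is deduced in Section 4. Section 5 settles the existence question, and Section 6 gives lower bounds on the size of the solutions and on the error of the algorithm.

## 2 Problem formulation

### 2.1 Notation and problem statement

The space $\mathcal H$ is real and separable, and $\mathbb K$ is $\{1,\dots,K\}$ or $\mathbb N$. The frame vectors are nonzero, and $\mu$ and $\nu$ are the optimal constants in (1.1). We set $F\colon x\mapsto(\langle x\mid e_k\rangle)_{k\in\mathbb K}$ and $S=F^*F$. An element of $\ell^2(\mathbb K)$ is written $\mathsf x=(\xi_k)_{k\in\mathbb K}$, so that $F^*\mathsf x=\sum_k\xi_ke_k$.

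We denote by $\Gamma_0(\mathbb R)$ the class of proper lower semicontinuous convex functions on $\mathbb R$. A function $\phi\in\Gamma_0(\mathbb R)$ is *centered* if $\phi\ge\phi(0)=0$. This is the case singled out in [5, Remark 2.2(ii)].

**Problem 2.1** Let $(\phi_k)_{k\in\mathbb K}$ be centered, and let $\Psi\colon\mathcal H\to\mathbb R$ be convex with a Lipschitz continuous gradient. The task is to

$$\underset{\mathsf x\in\ell^2(\mathbb K)}{\text{minimize}}\quad f(\mathsf x)=\sum_{k\in\mathbb K}\phi_k(\xi_k)+\Psi(F^*\mathsf x). \tag{2.1}$$

The case $\Psi=\|\cdot-z\|^2/2$ is the *denoising problem with datum* $z\in\mathcal H$.

Most of our negative results hold for priors of any prescribed shape.

**Definition 2.2** A *profile* is a centered function $\phi$ that is finite near $0$ and vanishes only at $0$. The potentials with profile $\phi$ and *scales* $(s_k)_{k\in\mathbb K}$ in $]0,+\infty[$ are $\phi_k=\phi(\cdot/s_k)$.

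By convexity, a profile is Lipschitz continuous near $0$ and has bounded sublevel sets. The Laplace, Gaussian, generalized Gaussian, Huber, maximum entropy, smoothed Laplace, and triangular potentials of [5, Section 4] are profiles.

**Lemma 2.3** *Let $\tilde{\mathsf x}=(\tilde\xi_k)_{k\in\mathbb K}$ solve the denoising problem with datum $z$, and set $\tilde x=F^*\tilde{\mathsf x}$. Then the following hold.*

(i) *$\langle z-\tilde x\mid e_k\rangle\in\partial\phi_k(\tilde\xi_k)$ for every $k\in\mathbb K$.*

(ii) *$\|\tilde x\|\le\|z\|$.*

(iii) *$f(\mathsf x)-f(\tilde{\mathsf x})\ge\|F^*\mathsf x-\tilde x\|^2/2$ for every $\mathsf x\in\ell^2(\mathbb K)$. In particular, all solutions yield the same signal $\tilde x$.*

(iv) *If the potentials have profile $\phi$ and scales $(s_k)$, then $|\tilde\xi_k|\le Rs_k$, where $R$ depends only on $\phi$ and $\|z\|$.*

*Proof.* Minimality in the $k$th coordinate gives (i). Since $0\in\partial\phi_k(0)$, we get $\tilde\xi_k\langle z-\tilde x\mid e_k\rangle\ge0$. Summing yields $\langle z-\tilde x\mid\tilde x\rangle\ge0$, hence (ii). For (iii), sum the subgradient inequalities given by (i) and expand $\|F^*\mathsf x-z\|^2$ around $\tilde x$. Finally, (iv) follows from $\phi(\tilde\xi_k/s_k)\le f(0)=\|z\|^2/2$. ☐

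### 2.2 Riesz constant and blocks

Let $\mathbb L\subset\mathbb K$, and let $V(\mathbb L)$ be the closed span of $(e_k)_{k\in\mathbb L}$. We call $\mathbb L$ *free* if every finite subfamily of $(e_k)_{k\in\mathbb L}$ is linearly independent. A *circuit* is a minimal set that is not free; it is necessarily finite. Set

$$\alpha(\mathbb L)=\inf\big\{\|F^*\mathsf x\|^2\ \big|\ \|\mathsf x\|=1,\ \operatorname{supp}\mathsf x\text{ is a finite free subset of }\mathbb L\big\},\qquad\alpha=\alpha(\mathbb K). \tag{2.2}$$

For a finite free set $\mathbb I\neq\varnothing$, $\alpha(\mathbb I)$ is the least eigenvalue of the Gram matrix of $(e_k)_{k\in\mathbb I}$. Hence

$$\alpha(\mathbb I)=\min\Big\{\sum_{k\in\mathbb I}|\langle u\mid e_k\rangle|^2\ \Big|\ u\in V(\mathbb I),\ \|u\|=1\Big\}. \tag{2.3}$$

By (2.3) and density, $\alpha(\mathbb L)>0$ if and only if all the subfamilies of $(e_k)_{k\in\mathbb L}$ are frames for their closed spans with a common lower bound. This is the definition of a Riesz frame for $V(\mathbb L)$ [6].

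**Definition 2.4** The *blocks* of the frame are the connected components of the graph on $\mathbb K$ in which $k$ and $l$ are adjacent when $\langle e_k\mid S^{-1}e_l\rangle\ne0$. A finite family is *indecomposable* if it cannot be split into two nonempty subfamilies whose spans meet only at $0$.

The numbers $\langle e_k\mid S^{-1}e_l\rangle$ are the entries of $FS^{-1}F^*$, the orthogonal projector onto $(\ker F^*)^\perp$. A set $\mathbb L$ is therefore a union of blocks if and only if the coordinate projector onto $\ell^2(\mathbb L)$ leaves $\ker F^*$ invariant. In particular, a finite frame is indecomposable if and only if it has a single block.

## 3 Basic tool: the worst basis in a finite frame

In this section, $\dim\mathcal H=N$ and $\mathbb K=\{1,\dots,K\}$. For $x\in\mathcal H$, we write $x_k=\langle x\mid e_k\rangle$. A *basis* is a free set $\mathbb B\subset\mathbb K$ with $N$ elements, and we set

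$$\rho(\mathbb B)=\min_{x\in\mathcal H\smallsetminus\{0\}}\frac{\sum_{k\in\mathbb B}x_k^2}{\sum_{k\in\mathbb K}x_k^2}>0. \tag{3.1}$$

This number is unchanged when an invertible operator is applied to the frame. Since every free set extends to a basis, (2.3) gives

$$\mu\min_{\mathbb B}\rho(\mathbb B)\le\alpha\le\nu\min_{\mathbb B}\rho(\mathbb B). \tag{3.2}$$

### 3.1 The inequality

**Theorem 3.1** *Suppose that the frame is indecomposable. Then some basis $\mathbb B$ satisfies $\rho(\mathbb B)\le1/K$. Consequently, $\alpha\le\nu/K$.*

*Proof.* The case $K=1$ is trivial, so let $K\ge2$. We compare a worst basis with the bases obtained from it by one exchange, and then average the resulting inequalities.

Let $\mathbb B$ minimize (3.1), and set $\rho=\rho(\mathbb B)$ and

$$q\colon x\mapsto\sum_{k\in\mathbb B}x_k^2-\rho\sum_{k\in\mathbb K}x_k^2. \tag{3.3}$$

The quadratic form $q$ is positive semidefinite, and its kernel $Z$ is nontrivial. Below, $i$ ranges over $\mathbb B$ and $j$ over $\mathbb K\smallsetminus\mathbb B$. Write $e_j=\sum_ia_{ji}e_i$, and let $(\breve e_i)_{i\in\mathbb B}$ be biorthogonal to $(e_i)_{i\in\mathbb B}$, so that $\langle\breve e_i\mid e_j\rangle=a_{ji}$.

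Call $(i,j)$ an *edge* if $a_{ji}\ne0$. The resulting graph on $\mathbb K$ is connected. Indeed, a component and its complement span the same spaces as two disjoint parts of the basis, and these spaces meet only at $0$.

For every edge $(i,j)$, the set $\mathbb B_{ij}=(\mathbb B\smallsetminus\{i\})\cup\{j\}$ is a basis, and $\rho(\mathbb B_{ij})\ge\rho$. In other words,

$$(\forall x\in\mathcal H)\quad q(x)-x_i^2+x_j^2\ge0. \tag{3.4}$$

*Step 1: signs.* Fix $u\in Z\smallsetminus\{0\}$ and an edge $(i,j)$. Taking $x=u$ in (3.4) gives $u_i^2\le u_j^2$. If $u_j\ne0$, take $x=\breve e_i-(a_{ji}/u_j)u$. Then $x_j=0$ and $q(x)=q(\breve e_i)\le1-\rho$, so (3.4) yields

$$\Big(1-\frac{a_{ji}u_i}{u_j}\Big)^2\le1-\rho<1. \tag{3.5}$$

This forces $a_{ji}u_iu_j>0$. Thus $u_i=0$ if and only if $u_j=0$. Since the graph is connected and $u\neq0$, no $u_k$ vanishes, and

$$a_{ji}u_iu_j>0\quad\text{for every edge }(i,j). \tag{3.6}$$

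If $\dim Z\ge2$, some nonzero $u\in Z$ would satisfy $u_1=0$. Hence $Z=\mathbb Ru$.

*Step 2: one inequality per edge.* Let $(v^1,\dots,v^{N-1})$ be a $q$-orthonormal basis of a complement of $Z$, and set

$$(\forall k\in\mathbb K)\quad p_k=\big(v^l_k/u_k\big)_{1\le l\le N-1}\in\mathbb R^{N-1}. \tag{3.7}$$

Fix an edge $(i,j)$, and set $D=\|p_i-p_j\|^2$ and $v=\sum_l(p_i-p_j)_l\,v^l$. Then $q(v)=D$ and $v_i/u_i-v_j/u_j=D$. Choose $t\in\mathbb R$ so that $x=v+tu$ satisfies $x_j=1/u_j$. Then $q(x)=D$ and $x_i=u_i(D+u_j^{-2})$, and (3.4) reads

$$(D+u_j^{-2})-u_i^2(D+u_j^{-2})^2\ge0. \tag{3.8}$$

Dividing by $u_i^2(D+u_j^{-2})>0$, we obtain

$$\|p_i-p_j\|^2\le\frac1{u_i^2}-\frac1{u_j^2}. \tag{3.9}$$

*Step 3: averaging.* Set $w_{ij}=\rho\,a_{ji}u_iu_j$. By (3.6), these weights are strictly positive on the edges and zero elsewhere. Since $x_j=\sum_ia_{ji}x_i$ for every $x\in\mathcal H$,

$$\sum_iw_{ij}=\rho u_j^2\quad\text{and}\quad\sum_iw_{ij}p_i=\rho u_j^2p_j. \tag{3.10}$$

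Since $u$ is $q$-orthogonal to $\breve e_i$, we have $(1-\rho)u_i=\rho\sum_ja_{ji}u_j$, whence

$$\sum_jw_{ij}=(1-\rho)u_i^2. \tag{3.11}$$

Expanding the squares and using (3.10) and (3.11), we find

$$\sum_{i,j}w_{ij}\|p_i-p_j\|^2=(1-\rho)\sum_iu_i^2\|p_i\|^2-\rho\sum_ju_j^2\|p_j\|^2=\sum_{l=1}^{N-1}q(v^l)=N-1. \tag{3.12}$$

The same identities give

$$\sum_{i,j}w_{ij}\Big(\frac1{u_i^2}-\frac1{u_j^2}\Big)=N(1-\rho)-(K-N)\rho=N-K\rho. \tag{3.13}$$

In view of (3.9), $N-1\le N-K\rho$, that is, $\rho\le1/K$. The last assertion follows from (3.2). ☐

### 3.2 Extremal frames

Frames whose bases all have the value $1/K$ are known in connection with the conjecture of [7]; Nesterenko [9] builds them from series-parallel graphs. We verify a simple case directly.

**Example 3.2** For all integers $1\le N<K$, there is an indecomposable frame of $K$ vectors in $\mathbb R^N$ with $\mu=\nu=1$ and $\alpha=1/K$.

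*Proof.* Set $M=K-N$ and $c^2=(K-1)/(MN)$. Take the canonical basis together with $M$ copies of $c(1,\dots,1)$. The canonical basis and any one copy form a circuit, so the family is indecomposable.

Let $x\in\mathbb R^N$ and $\sigma=x_1+\dots+x_N$. The denominator in (3.1) is

$$T=\|x\|^2+(K-1)\sigma^2/N\le K\|x\|^2,$$

so the canonical basis has $\rho\ge1/K$. Up to symmetry, every other basis replaces the $N$th canonical vector by $c(1,\dots,1)$. For such a basis,

$$K\Big(\sum_{i<N}x_i^2+c^2\sigma^2\Big)-T=(K-1)\Big(\sum_{i<N}x_i^2+\frac{\sigma^2}M\Big)-x_N^2\ge0. \tag{3.14}$$

The last step is the Cauchy–Schwarz inequality, since $x_N=\sigma-\sum_{i<N}x_i$ and $M+N-1=K-1$. By Theorem 3.1, $\min_{\mathbb B}\rho(\mathbb B)=1/K$. It remains to apply $S^{-1/2}$ to the family and to use (3.2). ☐

Conversely, series-parallel networks are the only source of equality. This fact is not used in the sequel.

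**Proposition 3.3** *Suppose that the frame is indecomposable, that $K\ge2$, and that $\min_{\mathbb B}\rho(\mathbb B)=1/K$. Then $\rho(\mathbb B)=1/K$ for every basis $\mathbb B$, and the matroid of the frame is that of a series-parallel network.*

*Proof.* Let $\mathbb B$ be a minimizing basis. Since (3.12) and (3.13) coincide, (3.9) is an equality on every edge. Then (3.4) is an equality at the nonzero vector $x$ of Step 2, so $\rho(\mathbb B_{ij})=1/K$. Any two bases are linked by a chain of exchanges. Hence every basis is minimizing and satisfies (3.6). It follows that, for every basis, a submatrix of $(a_{ji})$ with exactly two nonzero entries in each row and each column has a positive product of nonzero entries.

A connected matroid with no minor isomorphic to $U_{2,4}$ or $M(K_4)$ is that of a series-parallel network [3]. A minor is represented by images of frame vectors in a quotient of $\mathcal H$. Its coordinate matrix in any of its bases is a submatrix of $(a_{ji})$ for some basis of the frame.

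A minor $U_{2,4}$ consists of four distinct lines in a plane. Take the first and third, in cyclic order, as the basis. The product of the four coordinates of the other two vectors is then negative.

For a minor $M(K_4)$, take a star as the basis. The remaining triangle gives a singular $3\times3$ matrix with two nonzero entries in each row and column. The two nonzero terms of its determinant cancel, so the product of the six entries is negative. Both minors are therefore excluded. ☐

## 4 The structure of Riesz frames

We return to an arbitrary frame.

**Theorem 4.1** *The following hold.*

(i) *If $\alpha>0$, every block has at most $\nu/\alpha$ elements.*

(ii) *The frame is a Riesz frame if and only if its blocks $(\mathbb K_b)_b$ have bounded cardinality and $\inf_b\alpha(\mathbb K_b)>0$. In that case, $(S^{-1/2}e_k)_{k\in\mathbb K}$ is an orthogonal sum of finite tight frames, each with at most $\nu/\alpha$ vectors.*

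*Proof.* (i): We first show that the finitely supported elements of $\ker F^*$ are dense in it. Let $\mathsf x\in\ker F^*$, and let $\mathsf x^n$ be its truncation to the indices $k\le n$. There is a vector $\mathsf y^n$ with finite free support such that $F^*\mathsf y^n=F^*\mathsf x^n$. Then $\|\mathsf y^n\|\le\|F^*\mathsf x^n\|/\sqrt\alpha\to0$. Hence $\mathsf x^n-\mathsf y^n$ lies in $\ker F^*$ and converges to $\mathsf x$.

By induction on the size of the support, every finitely supported element of $\ker F^*$ is a sum of elements of $\ker F^*$ supported on circuits.

Declare two indices equivalent if they are equal or are joined by a finite chain of circuits in which consecutive members intersect. By the above, the coordinate projector onto an equivalence class leaves $\ker F^*$ invariant. Each block is therefore contained in a class.

Suppose that a class has more than $\nu/\alpha\ge1$ elements. It then contains a finite set $\mathbb L$ with more than $\nu/\alpha$ elements that is a union of circuits with a connected intersection graph. If $\mathbb L$ is split into two parts whose spans meet only at $0$, each circuit lies in one part, so one part is empty. Thus $(e_k)_{k\in\mathbb L}$ is an indecomposable frame of $V(\mathbb L)$ with upper bound at most $\nu$. Theorem 3.1 gives

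$$\alpha\le\alpha(\mathbb L)\le\nu/\operatorname{card}\mathbb L<\alpha,$$

a contradiction.

(ii): The family $(S^{-1/2}e_k)_{k\in\mathbb K}$ is a tight frame in which vectors from distinct blocks are orthogonal. Necessity and the last assertion thus follow from (i). Conversely, let $\mathsf x$ have finite free support, and let $\mathsf x^b$ be its restriction to $\mathbb K_b$. Then

$$\|F^*\mathsf x\|^2\ge\mu\sum_b\|S^{-1/2}F^*\mathsf x^b\|^2\ge\frac\mu\nu\sum_b\|F^*\mathsf x^b\|^2\ge\frac\mu\nu\Big(\inf_b\alpha(\mathbb K_b)\Big)\|\mathsf x\|^2. \tag{4.1}$$

Hence $\alpha>0$. ☐

By Example 3.2, the bound $\nu/\alpha$ is attained.

## 5 Existence of solutions

The positive results rest on a sign-preserving reduction of the coefficients. Its finite-dimensional core is the classical conformal decomposition; see [11].

**Lemma 5.1** *Suppose that $\alpha(\mathbb L)>0$, and let $\mathsf x=(\xi_k)\in\ell^2(\mathbb L)$. Then there exists $\mathsf y=(\eta_k)\in\ell^2(\mathbb L)$ such that $F^*\mathsf y=F^*\mathsf x$, each $\eta_k$ lies between $0$ and $\xi_k$, and $\|\mathsf y\|\le\|F^*\mathsf x\|/\sqrt{\alpha(\mathbb L)}$.*

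*Proof.* Suppose first that $\mathsf x$ has finite support. Consider the polyhedron of vectors $(\eta_k)$ supported in $\operatorname{supp}\mathsf x$ such that $\sum_k\eta_ke_k=F^*\mathsf x$ and $\eta_k\xi_k\ge0$ for every $k$. It contains no line. Hence $\mathsf x=\mathsf y+\mathsf d$, where $\mathsf y$ is a convex combination of vertices and $\mathsf d$ is a recession direction.

The nonzero entries of $\mathsf y$ and $\mathsf d$ have the signs of those of $\mathsf x$, so each $\eta_k$ lies between $0$ and $\xi_k$. A vertex has free support, since otherwise it could be moved both ways along a linear dependency. The norm bound thus holds at the vertices, and hence at $\mathsf y$.

In general, apply this to the truncations of $\mathsf x$ and take a weak cluster point of the resulting bounded sequence. ☐

We first treat coercive potentials, which are those that arise from log-concave densities.

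**Theorem 5.2** *Let $\mathbb K=\mathbb N$ and let $\phi$ be a profile. The following are equivalent.*

(i) *Problem 2.1 has a solution whenever $\Psi$ and each $\phi_k$ are coercive.*

(ii) *The denoising problem with profile $\phi$ has a solution for all scales and all data.*

(iii) *$\alpha(\mathbb L)>0$ for some set $\mathbb L\subset\mathbb N$ with finite complement.*

*Proof.* (i)$\Rightarrow$(ii): Clear.

(iii)$\Rightarrow$(i): Let $(\mathsf x^n)$ be a minimizing sequence. Since $\Psi$ is coercive and bounded below, and the potentials are nonnegative, both $(F^*\mathsf x^n)$ and the penalties are bounded. The finitely many coordinates outside $\mathbb L$ are therefore bounded, and so is the image under $F^*$ of the restriction of $\mathsf x^n$ to $\mathbb L$.

Replace this restriction by the vector given by Lemma 5.1. The signal is unchanged, and the penalty does not increase because the potentials are centered and convex. We obtain a bounded minimizing sequence. Since $f$ is weakly lower semicontinuous, any weak cluster point is a solution.

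(ii)$\Rightarrow$(iii): Suppose that (iii) fails. Set $V_m=V(\{k\mid k\ge m\})$ and $V_\infty=\bigcap_mV_m$.

*Case 1: there exists $z\in V_\infty\smallsetminus\{0\}$.* Choose vectors $\mathsf x^n$ with finite, pairwise disjoint supports such that $F^*\mathsf x^n\to z$. On $\operatorname{supp}\mathsf x^n$, take the scales so large that the penalty of $\mathsf x^n$ is at most $1/n$. Set the remaining scales equal to $1$. Then $\inf f=0$. However, $f(\mathsf x)=0$ would force both $\mathsf x=0$ and $F^*\mathsf x=z$. Hence there is no solution.

*Case 2: $V_\infty=\{0\}$.* The projectors $P_m$ onto $V_m$ then converge pointwise to $0$. We construct integers $0=N_0<N_1<\cdots$, free sets $\mathbb I_n\subset\mathbb J_n=\{N_{n-1},\dots,N_n-1\}$, and unit vectors $u^n\in V(\mathbb I_n)$ such that

$$\sum_{k\in\mathbb I_n}|\langle u^n\mid e_k\rangle|^2+\sum_{k\notin\mathbb J_n}|\langle u^n\mid e_k\rangle|^2\le4^{-n}. \tag{5.1}$$

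Given $N_{n-1}$, choose $m\ge N_{n-1}$ such that $\sum_{k<N_{n-1}}\|P_me_k\|^2\le4^{-n}/3$. Since (iii) fails, (2.3) provides a finite free set $\mathbb I_n\subset\{k\mid k\ge m\}$ and a unit vector $u^n\in V(\mathbb I_n)$ for which the first sum in (5.1) is at most $4^{-n}/3$. Finally, choose $N_n>\max\mathbb I_n$ such that $\sum_{k\ge N_n}|\langle u^n\mid e_k\rangle|^2\le4^{-n}/3$. This gives (5.1).

Write $u^n=\sum_{k\in\mathbb I_n}c_ke_k$ and define

$$s_k=\begin{cases}2^n\big(1+\sum_{l\in\mathbb I_n}|c_l|\big),&\text{if }k\in\mathbb I_n;\\ 2^{-n-k-1},&\text{if }k\in\mathbb J_n\smallsetminus\mathbb I_n.\end{cases} \tag{5.2}$$

Suppose that the denoising problem with these scales and datum $z$ has a solution $\tilde{\mathsf x}$. Let $\ell$ be a Lipschitz constant of $\phi$ on an open interval containing $0$. For large $n$ and every $k\in\mathbb I_n$, the point $\tilde\xi_k/s_k$ lies in this interval. Lemma 2.3(i) then gives $|\langle z-\tilde x\mid e_k\rangle|\le\ell/s_k$, and therefore

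$$|\langle z-\tilde x\mid u^n\rangle|\le\ell\,2^{-n}.$$

On the other hand, (5.1) and Lemma 2.3(iv) yield

$$|\langle\tilde x\mid u^n\rangle|\le2^{-n}\|\tilde{\mathsf x}\|+R\sqrt\nu\sum_{k\in\mathbb J_n\smallsetminus\mathbb I_n}s_k\le2^{-n}\big(\|\tilde{\mathsf x}\|+R\sqrt\nu\big). \tag{5.3}$$

Thus $\sup_n|\langle z\mid2^nu^n\rangle|<+\infty$. By the Banach–Steinhaus theorem, this cannot hold for every $z\in\mathcal H$. Hence (ii) fails. ☐

When all centered potentials are admitted, no exceptional vectors are allowed.

**Theorem 5.3** *The following are equivalent.*

(i) *Problem 2.1 has a solution for all centered potentials and every coercive $\Psi$.*

(ii) *The denoising problem has a solution for all centered potentials and all data.*

(iii) *The frame is a Riesz frame.*

(iv) *The blocks $(\mathbb K_b)_b$ have bounded cardinality and $\inf_b\alpha(\mathbb K_b)>0$.*

*Proof.* The equivalence (iii)$\Leftrightarrow$(iv) is Theorem 4.1(ii), and (i)$\Rightarrow$(ii) is clear. For (iii)$\Rightarrow$(i), argue as in Theorem 5.2 with $\mathbb L=\mathbb K$; coercivity of the potentials was used only outside $\mathbb L$.

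Now suppose that (ii) holds and that $\alpha=0$. Then $\mathbb K=\mathbb N$, and Theorem 5.2 gives a set with finite complement on which $\alpha(\cdot)$ is positive. Adding the missing indices one at a time, we find $\mathbb L\subset\mathbb N$ and $m\notin\mathbb L$ such that

$$\alpha(\mathbb L)>0=\alpha(\mathbb L\cup\{m\}). \tag{5.4}$$

We shall use the following observation. If $\mathbb L_1$ is finite, $\alpha(\mathbb L_2)>0$, and $V(\mathbb L_1)\cap V(\mathbb L_2)=\{0\}$, then the angle between these two spaces is positive, and hence $\alpha(\mathbb L_1\cup\mathbb L_2)>0$. Taking $\mathbb L_1=\{m\}$ and $\mathbb L_2=\mathbb L$ shows that $e_m\in V(\mathbb L)$.

Moreover, $e_m$ is not a finite linear combination of $(e_k)_{k\in\mathbb L}$. Otherwise, let $\mathbb L_1$ consist of $m$ and of those blocks of the frame $(e_k)_{k\in\mathbb L}$ of $V(\mathbb L)$ that take part in the combination. This set is finite by Theorem 4.1. The observation, applied with $\mathbb L_2=\mathbb L\smallsetminus\mathbb L_1$, then contradicts (5.4).

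Let $\mathbb I$ be a maximal free subset of $\mathbb L$. Then $(e_k)_{k\in\mathbb I}$ is a Riesz basis of $V(\mathbb L)$, and $e_m=\sum_{k\in\mathbb I}c_ke_k$ with infinitely many $c_k\ne0$. Set $\phi_m=0$. For $k\in\mathbb I$, let $\phi_k$ be the indicator function of $\{\xi\mid c_k\xi\ge0\}$. For all other $k$, let it be the indicator function of $\{0\}$. The signals with finite penalty form the set

$$C=\Big\{\sum_{k\in\mathbb I}a_ke_k\ \Big|\ (a_k)\in\ell^2(\mathbb I),\ \inf_{c_k\ne0}a_k/c_k>-\infty\Big\}. \tag{5.5}$$

This set contains all finite combinations, so it is dense in $V(\mathbb L)$.

Choose an infinite set of indices on which $c_k\ne0$ and $\sum|c_k|<+\infty$. Set $a_k=-\operatorname{sign}(c_k)\sqrt{|c_k|}$ on this set and $a_k=0$ elsewhere. Then $z=\sum_ka_ke_k$ lies in $V(\mathbb L)\smallsetminus C$. For this datum, $\inf f=0$ is not attained, which contradicts (ii). ☐

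**Example 5.4** In each of the following cases, and for every profile, there are scales and a datum for which the denoising problem has no solution.

(i) $\mathbb K$ is free and $\dim\ker F^*=+\infty$. This covers the union of two orthonormal bases between which there is no finite linear relation.

(ii) The frame is the undecimated Haar frame $\{(\delta_k\pm\delta_{k+1})/2\}_{k\in\mathbb Z}$ of $\ell^2(\mathbb Z)$.

*Proof.* We check that condition (iii) of Theorem 5.2 fails. In case (i), it would make $F^*$ injective on a subspace of finite codimension. In case (ii), any $n$ consecutive vectors $(\delta_k-\delta_{k+1})/2$ are linearly independent, and their sum has squared norm $1/2$. Hence $\alpha(\mathbb L)\le1/(2n)$ for every $n$ whenever $\mathbb L$ has finite complement. ☐

**Remark 5.5** The counterexamples in Theorem 5.2 use the freedom to choose arbitrarily large scales. They do not conflict with [5, Proposition 5.1(iii)(b)], which imposes a common lower bound $\omega|\cdot|^p$, with $\omega>0$ and $p\in[1,2]$, on the potentials.

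## 6 Lower bounds for the solutions and the algorithm

For the denoising problem, the error-free form of [5, Algorithm 6.1] started at $\mathsf x_0=0$ is

$$\xi_{n+1,k}=\xi_{n,k}+\lambda_n\Big(\operatorname{prox}_{\gamma_n\phi_k}\big(\xi_{n,k}-\gamma_n\langle F^*\mathsf x_n-z\mid e_k\rangle\big)-\xi_{n,k}\Big), \tag{6.1}$$

where $\operatorname{prox}_\psi\eta$ is the minimizer of $\psi+|\cdot-\eta|^2/2$. We fix the parameters $\lambda_n\in\,]0,1]$ and $\gamma_n\in\,]0,2/\nu[$, together with a profile $\phi$. Set

$$A=\sup\frac{\min\{\|\tilde{\mathsf x}\|\mid\tilde{\mathsf x}\text{ is a solution}\}}{\|z\|}\qquad\text{and}\qquad E_n=\sup\frac{\|F^*\mathsf x_n-\tilde x\|}{\|z\|}. \tag{6.2}$$

Both suprema run over the scales and the data $z\ne0$ for which a solution exists. In an orthonormal basis, $A=1$, and $E_1=0$ if $\lambda_0=\gamma_0=1$.

**Theorem 6.1** *The following hold.*

(i) *$A=1/\sqrt\alpha$, with the value $+\infty$ if $\alpha=0$.*

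(ii) *$E_n\ge1-2n\alpha/\nu$ for every $n\ge1$.*

(iii) *If $\mathbb K$ is finite, $\lambda_n\equiv1$, and $\gamma_n\equiv1/\nu$, then $E_n\le\sqrt{\nu/(n\alpha)}$ for every $n\ge1$.*

*Proof.* If $\alpha>0$, Lemma 5.1 and Lemma 2.3(ii) turn any solution into one of norm at most $\|z\|/\sqrt\alpha$. Hence $A\le1/\sqrt\alpha$.

For the lower bounds, fix a nonempty finite free set $\mathbb I$ and put $a=\alpha(\mathbb I)$. Let $\mathsf w$, supported in $\mathbb I$, be a unit eigenvector of the Gram matrix of $(e_k)_{k\in\mathbb I}$ for the eigenvalue $a$. Set $z=F^*\mathsf w$, so that $\|z\|^2=a$. For $t>0$, take $s_k=t$ if $k\in\mathbb I$ and $s_k=2^{-k}/t$ otherwise. These scales are square-summable, so $f$ has bounded sublevel sets and a solution exists.

(i): Let $\tilde{\mathsf x}^t$ be any solution and let $t\to+\infty$. Since $f(\mathsf w)\to0$, we have $F^*\tilde{\mathsf x}^t\to z$. By Lemma 2.3(iv), the part of $\tilde{\mathsf x}^t$ outside $\mathbb I$ tends to $0$. As $\mathbb I$ is finite and free, $\tilde{\mathsf x}^t\to\mathsf w$. Hence $A\ge1/\sqrt a$, and we optimize over $\mathbb I$.

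(ii): Fix $\gamma>0$ and $\mathsf y=(\eta_k)\in\ell^2(\mathbb K)$, and set $\pi_k=\operatorname{prox}_{\gamma\phi_k}\eta_k$. Comparing $\pi_k$ with $\eta_k$ and with $0$ in the definition of the proximity operator gives

$$|\pi_k-\eta_k|^2\le2\gamma\phi(\eta_k/t)\quad(k\in\mathbb I),\qquad2\gamma\phi(\pi_k/s_k)\le\|\mathsf y\|^2\quad(k\notin\mathbb I). \tag{6.3}$$

Thus, as $t\to+\infty$, the nonexpansive maps $\mathsf y\mapsto(\pi_k)_{k\in\mathbb K}$ converge pointwise to the coordinate projector onto $\ell^2(\mathbb I)$. By induction on $n$, the $n$th iterate of (6.1) converges to $(1-\theta_n)\mathsf w$, where

$$\theta_n=\prod_{m<n}(1-\lambda_m\gamma_ma).$$

Since $\tilde x\to z$, we obtain $E_n\ge|\theta_n|$. If $2a\le\nu$, each factor lies in $[1-2a/\nu,1]$, so $E_n\ge1-2na/\nu$. If $2a>\nu$, this bound is trivial. We conclude by optimizing over $\mathbb I$.

(iii): With these parameters, [2, Theorem 3.1] asserts that $f(\mathsf x_n)-f(\tilde{\mathsf x})\le\nu\|\mathsf x_0-\tilde{\mathsf x}\|^2/(2n)$ for every solution $\tilde{\mathsf x}$. Combine this with (i) and Lemma 2.3(iii). ☐

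**Corollary 6.2** *If the frame has a block with at least $K$ elements, then*

$$A\ge\sqrt{K/\nu}\qquad\text{and}\qquad(\forall n\ge1)\quad E_n\ge1-\frac{2n}K. \tag{6.4}$$

*In particular, $E_n\le1/2$ requires $n\ge K/4$. If some block is infinite, then $A=+\infty$ and $E_n\ge1$ for every $n\ge1$.*

*Conversely, for all $1\le N<K$, there is an indecomposable tight frame of $K$ vectors in $\mathbb R^N$ for which $A=\sqrt{K/\nu}$ and, with the parameters of Theorem 6.1(iii), $E_{4K}\le1/2$.*

*Proof.* Combine Theorem 6.1 with Theorem 4.1(i) and Example 3.2. ☐
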